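\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\XM}{\mathbb{X}_{\textup{MPO}}}
\newcommand{\XP}{\mathbb{X}_{\textup{PEPO}}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\osr}{\operatorname{osr}}

\title{\LARGE\bf Exact Parameterization and Sample Complexity of\\ Low-Rank Tensor Network Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low rank and small bond dimension are the two standard structural assumptions in quantum state tomography (QST). To impose both without losing positivity, recent work writes $\rho=FF^\dagger$ and places the tensor network on $F$. This gives the low-rank matrix product operator (LR-MPO) and low-rank projected entangled-pair operator (LR-PEPO) models. We ask at what cost these models capture all states that satisfy both assumptions, and how many degrees of freedom those states have. On a chain of $n$ qudits, we show that every state of rank $r$ and MPO bond dimension $D$ is an LR-MPO of bond dimension $r\lfloor\sqrt D\rfloor$, and that this value is attained. Earlier bounds were linear in $D$. Our main result is that, for $r\le D$ and fixed local dimension, every such state has an exact factorization whose cores come from an explicit family with $O(rD)$ parameters. The class therefore has $nD\min\{r,D\}$ degrees of freedom, up to a factor $\log D$, where the usual count gives $nD^2$. For $r\le D$ we deduce that $\widetilde\Theta(nrD\max\{1,r/\sqrt t\}/\epsilon^2)$ copies are necessary and sufficient for trace-norm error $\epsilon$ when $t$ copies are measured at a time. On the square lattice the saving disappears. Pure states of PEPO bond dimension $D$ already have $\widetilde\Theta(nD^4)$ degrees of freedom, and some of them require LR-PEPO bond dimension $\Omega(D/\log^{1/4}D)$.
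\end{abstract}

\section{Introduction}

Quantum state tomography (QST) is the task of estimating a density matrix from measurements on identically prepared copies. For $n$ qudits of local dimension $d$, the matrix has size $d^n\times d^n$, and without further assumptions the number of copies needed is exponential in $n$ \cite{haah,ow}.

Two assumptions are commonly used to lower this cost. The first is that the state has rank at most $r$. Its effect is now known up to constants: Nayak and Zhou \cite{nz} proved that trace-norm error $\epsilon$ takes $\Theta(d^nr\max\{1,r/\sqrt t\}/\epsilon^2)$ copies when $t$ copies are measured at a time. The second is that the state is a matrix product operator (MPO) of bond dimension $D$. It is then described by $nd^2D^2$ numbers, and polynomially many copies give a small Frobenius-norm error \cite{qin24}. When both assumptions hold, the unified framework of Qin \cite{qin26} gives trace-norm error $\epsilon$ from $O(nd^2rD^2\log n/\epsilon^2)$ copies. The rank enters that bound only through the conversion between the two norms.

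Positivity is difficult to enforce on an MPO. For this reason, \cite{qin26,qlkz} combine the two assumptions by writing $\rho=FF^\dagger$ with a tensor network on the $r$-column factor $F$. The result is the LR-MPO model in one dimension and, in \cite{qin26}, the LR-PEPO model in two. The one-dimensional factor is the block tensor train of \cite{dolgov}, which was also applied to QST in \cite{sofi25,sofi26}.

A factor of bond dimension $\chi$ gives a state of bond dimension at most $\chi^2$. Much less is known in the opposite direction, because the terms of a mixture can cancel. De las Cuevas, Schuch, P\'erez-Garc\'ia and Cirac \cite{dspc} showed that no function of $D$ alone bounds the bond dimension of a purification, and that $r^2D$ always suffices. Their argument, like a rank inequality of Cadney, Huber, Linden and Winter \cite{chlw}, in fact gives $\chi\le rD$. A factor of that size has more entries than the MPO itself. These results therefore leave open whether low rank makes the class of mixed MPO states any smaller in order of magnitude.

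\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
\centering
{\bf Question}: If a state has rank $r$ and bond dimension $D$, how large must its LR-MPO or LR-PEPO representation be, and how many parameters are really needed to describe and to learn it?
\end{tcolorbox}

We first answer this question on a chain. The worst-case LR-MPO bond dimension is exactly $r\lfloor\sqrt D\rfloor$ (Theorem~\ref{thm:bond}). Cores of this size have order $r^2D$ entries, which is still too many by a factor $r$. We construct a family of cores with $O(rD)$ parameters that represents the whole class exactly (Theorem~\ref{thm:param}), and show that this count is optimal up to a factor $\log D$ (Theorem~\ref{thm:dim}). No assumption is made on the spectrum of the state or on the conditioning of its tensors. It follows that, for $r\le D$ and up to logarithms, QST of this class is as hard as unstructured rank-$r$ QST in dimension $nD$ (Theorem~\ref{thm:sample}).

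We then show that the square lattice behaves differently. There, even rank one reduces the number of degrees of freedom by at most a logarithmic factor, and the square-root relation between the two bond dimensions fails for pure states (Theorem~\ref{thm:pepo}). Table~\ref{tab} compares these results with the best earlier bounds known to us.

\begin{table}[ht]
\centering\small
\caption{Worst-case bounds for fixed $d$, $r\le D$, and systems that are large compared with $\log D$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
\textbf{Quantity} & \textbf{Earlier upper bound} & \textbf{This paper}\\
\hline
LR-MPO bond dimension & $rD$ \cite{dspc,chlw} & $r\lfloor\sqrt D\rfloor$\\
Degrees of freedom, chain & $O(nD^2)$ & $\widetilde\Theta(nrD)$\\
Copies measured one at a time, chain & $\widetilde O(nrD^2/\epsilon^2)$ \cite{qin26} & $\widetilde\Theta(nr^2D/\epsilon^2)$\\
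LR-PEPO bond dimension, $r=1$ & $D$ & $\widetilde\Theta(D)$\\
Degrees of freedom, square lattice & $O(nD^4)$ & $\widetilde\Theta(nD^4)$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $e_i$ for standard basis vectors, and we order multi-indices lexicographically. For a matrix $A$, the symbols $\overline A$, $A^\top$, $A^\dagger$ and $A^+$ stand for its conjugate, transpose, adjoint and Moore--Penrose inverse. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$, and $\langle A,A'\rangle=\trace(A^\dagger A')$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal in all formal statements. In informal ones $d$ is fixed, and a tilde hides logarithms of $n$, $D$ and $1/\epsilon$. The dimension of a subspace is complex. The dimension of a set of states is its real dimension as a semialgebraic set.

\section{Structured Quantum States and Measurements}
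\label{sec:model}

\paragraph*{Matrix product operators of low rank}
The operator Schmidt rank $\osr(\rho)$ of an operator on $\C^m\otimes\C^b$ is the least number of product operators whose sum is $\rho$. An operator on a chain of $n\ge2$ qudits is an MPO with bond dimensions at most $D$ exactly when $\osr_\ell(\rho)\le D$ for all $\ell\in[n-1]$, where $\osr_\ell$ refers to the cut after site $\ell$ \cite{oseledets}. Our main object is
\begin{equation}
\XM(r,D)=\big\{\rho\succeq0:\ \trace(\rho)=1,\ \rank(\rho)\le r,\ \osr_\ell(\rho)\le D\text{ for all }\ell\in[n-1]\big\}.
\end{equation}

\paragraph*{The LR-MPO model}
Following \cite{qin26}, a state is an LR-MPO of bond dimension $\chi$ with distinguished site $B$ if $\rho=FF^\dagger$ and
\begin{equation}
F(i_1\cdots i_n,j)=X_1^{i_1}\cdots X_B^{i_B,j}\cdots X_n^{i_n},\qquad j\in[r],
\end{equation}
where no matrix has more than $\chi$ rows or columns. The minimal bond dimensions of a tensor train are the ranks of its unfoldings \cite{oseledets}. Here these are the ranks of reduced states, so the least possible $\chi$ is
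\begin{equation}
\label{eq:chi}
\chi_B(\rho)=\max\Big\{\max_{1\le\ell<B}\rank\rho_{\{1,\dots,\ell\}},\ \max_{B\le\ell<n}\rank\rho_{\{\ell+1,\dots,n\}}\Big\}.
\end{equation}

\paragraph*{Two-dimensional models}
On an $n_1\times n_2$ square lattice with $n=n_1n_2$ sites, a projected entangled-pair state (PEPS) is a vector obtained by contracting one tensor per site along the edges. Its bond dimension is the largest range of an edge index. A PEPO has a row index and a column index at each site. We write $\XP(r,D)$ for the states of rank at most $r$ that are PEPOs of bond dimension at most $D$. An LR-PEPO is a state $FF^\dagger$ in which $F$ is a PEPS with the column index $j$ attached to one tensor.

\paragraph*{Measurements}
A $t$-copy protocol measures at most $t$ fresh copies in each round, keeps only classical information between rounds, and outputs a state $\widehat\rho$. It may be adaptive. The sample complexity $S_t(\X,\epsilon)$ is the least number of copies with which such a protocol achieves $\|\widehat\rho-\rho^\star\|_1\le\epsilon$ with probability at least $2/3$ for every $\rho^\star\in\X$.

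We also consider the calibrated noise model of \cite{qin26}. It replaces $\rho^\star$ by $(1-\lambda)\rho^\star+\lambda I/d^n$, and each element $A_k$ of an $L$-outcome POVM by $(1-a)A_k+aI/L$, for known $a,\lambda\in[0,1)$.

\section{Representation of Low-Rank Tensor Network Density Operators}

\subsection{Bond Dimension of the Factor}

For a pure state, the operator Schmidt rank is the square of the Schmidt rank. The first theorem extends this relation to mixed states.

\begin{theorem}
\label{thm:bond}
Each of the two reduced states of a bipartite state $\rho$ has rank at most
\begin{equation}
\label{eq:ineq}
\rank(\rho)\,\big\lfloor\sqrt{\osr(\rho)}\big\rfloor .
\end{equation}
Hence $\chi_B(\rho)\le r\lfloor\sqrt D\rfloor$ for every $\rho\in\XM(r,D)$ and every $B$. If $n\ge\log_d(r^2D)+4$, then:
\begin{itemize}
\item[(i)] for $D\ge2$ and each $B$, some $\rho\in\XM(r,D)$ has $\chi_B(\rho)=r\lfloor\sqrt D\rfloor$;
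\item[(ii)] for $D\ge4$ and $r\ge2$, some $\rho\in\XM(r,D)$ has $\min_B\chi_B(\rho)\ge\lfloor r/2\rfloor\lfloor\sqrt{D/2}\rfloor$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:bond}. An LR-MPO is a local purification with a single ancilla, so the theorem also lowers the bound on the purification rank in \cite[Result~7]{dspc} from $r^2D$ to $r\lfloor\sqrt D\rfloor$. The proof of (i) produces a state with $\chi_n=r\lfloor\sqrt D\rfloor$ and $\chi_1\le\max\{r,\lfloor\sqrt D\rfloor\}$. Thus the LR-MPO class does depend on $B$ once the bond dimension is fixed. By (ii), optimizing over $B$ gains only a constant factor in the worst case.

\subsection{Structured Cores and Degrees of Freedom}

Theorem~\ref{thm:bond} shows that the cores of the factor must be large. They can nevertheless be generated from far fewer numbers than they contain.

\begin{defi}[Structured core]
\label{def:core}
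Given integers $r,q,b$, let $\theta$ consist of vectors $g_0,\dots,g_b\in\C^{rb}$, matrices $X_1,\dots,X_r\in\C^{b\times b}$ and matrices $W_1,\dots,W_r,R\in\C^{q\times b}$. Form two matrices with columns indexed by $(\tau,k)\in[r]\times\{0,\dots,b\}$,
\[
G=\big[(I_r\otimes X_\tau)g_k\big]_{\tau,k},\qquad H=\big[(I_r\otimes W_\tau)g_k\big]_{\tau,k},
\]
and set
\begin{equation}
T(\theta)=HG^++I_r\otimes R\ \in\C^{rq\times rb}.
\end{equation}
When $b=dq$, the slices of the core are $T^i(\theta)=T(\theta)(I_r\otimes e_i\otimes I_q)\in\C^{rq\times rq}$ for $i\in[d]$.
\end{defi}

\begin{theorem}
\label{thm:param}
Let $r\le D$, $q=3\lceil\sqrt D\rceil$ and $b=dq$. For every $F\in\C^{d^n\times r}$ with $FF^\dagger\in\XM(r,D)$, there are $v\in\C^{rq}$ and $\theta_1,\dots,\theta_n$ such that
\begin{equation}
\label{eq:param}
F(i_1\cdots i_n,j)=v^\top T^{i_1}(\theta_1)\cdots T^{i_n}(\theta_n)\,(e_j\otimes e_1).
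\end{equation}
This representation has at most $60\,nd^2rD$ complex parameters.
\end{theorem}

The proof is in Appendix~\ref{app:param}. As in cross approximation \cite{cross}, we probe the part of the chain to the right of each cut with $q$ test vectors. Moving the cut one site to the left produces $b=dq$ test vectors, and the core must express the responses to all of them through the responses to only $q$. This takes up to $rb$ linear relations. A small operator Schmidt rank supplies relations of the product form $(I_r\otimes X)g$. We show that $r$ matrices $X$ and $b+1$ vectors $g$ generate enough of them, so they can be stored with $O(rb^2)$ numbers.

After normalization, every nonzero $F$ of the form \eqref{eq:param} gives a physical state of rank at most $r$. The model may contain states outside $\XM(r,D)$, but the next theorem shows that it has nearly the right size.

\begin{theorem}
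\label{thm:dim}
Let $D\ge9d$ and $n\ge2\log_dD$. For every $r\ge1$,
\begin{equation}
\frac{nD\min\{r,D\}}{648\,d^2\log_dD}\ \le\ \dim\XM(r,D)\ \le\ 120\,nd^2D\min\{r,D\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:dim}. We note two consequences.
\begin{itemize}
\item Up to the logarithm, the rank constraint reduces the number of degrees of freedom exactly when $r\ll D$. States of rank $D$ are already about as numerous as MPO states of full rank $d^n$.
\item The reduction is an effect of positivity. If $g$ is a fixed product vector and $f$ is a matrix product state of bond dimension $D/2$, then $fg^\dagger+gf^\dagger$ is Hermitian, has rank at most two, and has bond dimension at most $D$. On a long chain these operators have order $nD^2$ degrees of freedom, whereas states of rank two have $O(nD)$.
\end{itemize}

\subsection{Two-Dimensional Systems}

If $ff^\dagger$ is a PEPO of bond dimension $D$, then applying it to a suitable basis vector shows that $f$ is a PEPS of bond dimension $D$. By analogy with the chain, one might expect $\sqrt D$ to suffice. In fact the trivial bound is almost tight.

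\begin{theorem}
\label{thm:pepo}
Let $D\ge4d$, $n_1\ge4$ and $n_2\ge\log_dD+4$. There is a subspace $\mathcal V\subset\C^{d^n}$ with $\dim\mathcal V\gtrsim nD^4/(d^4\log_dD)$ such that $ff^\dagger\in\XP(1,D)$ for every unit vector $f\in\mathcal V$. Consequently, for every $r\ge1$,
\begin{equation}
\label{eq:pepodim}
\frac{nD^4}{d^4\log_dD}\ \lesssim\ \dim\XP(r,D)\ \le\ 2nd^2D^4 .
\end{equation}
Moreover, for almost every unit vector $f\in\mathcal V$, each LR-PEPO representation of $ff^\dagger$ has bond dimension $\chi\gtrsim D/(d^5\log_dD)^{1/4}$.
\end{theorem}

The proof is in Appendix~\ref{app:pepo}. On a lattice with loops, $f$ and $f^\dagger$ can carry their correlations along different routes, so that their bond dimensions are large on different edges. Assigning different networks to the factors of a tensor product is an idea that goes back to Strassen \cite{strassen}, and related non-multiplicative effects are studied in \cite{resource}. Routing wires along lattice edges is standard; see \cite{bke}.

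\section{Theoretical Guarantees for Quantum State Tomography}

\subsection{Covering Numbers}

Let $N_\epsilon(\X)$ be the least size of a subset of $\X$ that approximates every element of $\X$ to within $\epsilon$ in trace norm. The map $\theta\mapsto T(\theta)$ is discontinuous, so a net of the parameters does not give a net of the states. We use instead that this map is piecewise rational of small degree.

\begin{lemma}
\label{lem:cover}
For all $r,D\ge1$ and $0<\epsilon\le1$,
\[
\log N_\epsilon(\XM(r,D))\lesssim nd^2D\min\{r,D\}\log\frac{ndrD}{\epsilon},\qquad
\log N_\epsilon(\XP(r,D))\lesssim nd^2D^4\log\frac{nr}{\epsilon}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:cover}, counts sign patterns by Warren's theorem \cite{warren}. That tool was applied to tensor networks in \cite{khavari}.

\subsection{Sample Complexity}

\begin{theorem}
\label{thm:sample}
There is a universal constant $\epsilon_0\in(0,1]$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $t\ge1$.
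\begin{itemize}
\item[(i)] Let $r\le D$, $D\ge9d$, $n\ge2\log_dD$ and $\kappa=\max\{1,r/\sqrt t\}$. Then
\begin{equation}
\label{eq:sample}
\frac{nrD\kappa}{d^3\epsilon^2\log_dD}\ \lesssim\ S_t(\XM(r,D),\epsilon)\ \lesssim\ \frac{nd^2rD\kappa}{\epsilon^2}\log\frac{ndD}{\epsilon}.
\end{equation}
The upper bound needs only $r\le D$, and its protocol is nonadaptive.
\item[(ii)] Let $r\le D$. Under the noise model of Section~\ref{sec:model}, any spherical $3$-design POVM achieves trace-norm error $\epsilon$ on $\XM(r,D)$, with probability at least $2/3$, from
\begin{equation}
O\bigg(\frac{nd^2r^2D}{(1-a)^2(1-\lambda)^2\epsilon^2}\log\frac{ndD}{\epsilon}\bigg)
\end{equation}
copies measured one at a time.
\item[(iii)] Under the assumptions of Theorem~\ref{thm:pepo},
\begin{equation}
\frac{nD^4}{d^4\epsilon^2\log_dD}\ \lesssim\ S_t(\XP(1,D),\epsilon)\ \lesssim\ \frac{nd^2D^4}{\epsilon^2}\log\frac n\epsilon .
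\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. The bounds can be read in three ways.
\begin{itemize}
\item Up to logarithms, \eqref{eq:sample} is the unstructured rate of \cite{nz} with $d^n$ replaced by $nD$. This holds for every batch size $t$ and at every accuracy.
\item Part (ii) uses the measurements and noise model of \cite[Theorem~1]{qin26}, with a different estimator that is given the rank bound. Up to the logarithm, it needs fewer copies by a factor $D/r$.
\item By (iii), no similar improvement is possible for PEPOs. The factor $nD^4$ in \cite{qin26} is necessary, up to a logarithm, even for pure states and arbitrary joint measurements.
\end{itemize}

\section{Conclusion}

We compared low-rank states of small bond dimension with the factorized models that are used in their place. On a chain, the factor needs bond dimension $r\lfloor\sqrt D\rfloor$, and the class has $\widetilde\Theta(nD\min\{r,D\})$ degrees of freedom. For $r\le D$, this count determines the sample complexity up to logarithms. On the square lattice, low rank gives at most a logarithmic saving, and the factor can need almost the full bond dimension of the state.

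Several questions remain. We have not closed the logarithmic gaps or determined the dependence on $d$, and the sample complexity for $r>D$ is not settled here. Theorem~\ref{thm:bond} is sharp for LR-MPOs, but purifications with ancillas at many sites may admit a smaller power of $r$.

Our results are also not computational. The estimators search an exponentially large net, and the parameters of a structured core may be badly conditioned. It would be useful to know whether a model with $O(nrD)$ parameters can be optimized efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:bond}}
\label{app:bond}

We use the following form of an argument of Flanders \cite{flanders} three times.

\begin{lemma}
\label{lem:max}
Let $\mathcal G(x)$ be a linear map between finite-dimensional spaces that depends polynomially on a complex vector $x$, and suppose that its rank is maximal at $x_0$. Then every directional derivative $\dot{\mathcal G}$ at $x_0$ maps $\ker\mathcal G(x_0)$ into $\range\mathcal G(x_0)$.
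\end{lemma}

\begin{proof}
Let $\mathcal G_z=\mathcal G(x_0+z\dot x)$, and choose $v_1,\dots,v_\nu$ whose images form a basis of $\range\mathcal G_0$. Suppose that $\mathcal G_0w=0$ and $\dot{\mathcal G}w\notin\range\mathcal G_0$. As $z\to0$, the vectors $\mathcal G_zv_1,\dots,\mathcal G_zv_\nu,z^{-1}\mathcal G_zw$ converge to linearly independent vectors. Hence $\rank\mathcal G_z>\nu$ for small $z\ne0$, a contradiction.
\end{proof}

Let $\rho=FF^\dagger$ act on $\C^m\otimes\C^b$, and reshape the $r$ columns of $F$ into matrices $K_1,\dots,K_r\in\C^{m\times b}$. Define
\begin{equation}
\label{eq:phi}
M=[K_1\ \cdots\ K_r],\qquad \Phi(X)=\sum_{j=1}^rK_jXK_j^\dagger=M(I_r\otimes X)M^\dagger .
\end{equation}
The reduced state on $\C^m$ is $MM^\dagger$. The entry of $\rho$ at $((\alpha,\beta),(\alpha',\beta'))$ is $\sum_jK_j(\alpha,\beta)\overline{K_j(\alpha',\beta')}$. Grouping $\alpha$ with $\alpha'$ and $\beta$ with $\beta'$ gives
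\begin{equation}
\label{eq:osr}
\osr(\rho)=\rank\sum_{j=1}^rK_j\otimes\overline{K_j}=\rank\Phi .
\end{equation}
This rank does not increase when all the $K_j$ are multiplied by common matrices on the left and right.

\paragraph*{Upper bound}
Take $r=\rank(\rho)$ and $p=\lfloor\sqrt{\osr(\rho)}\rfloor$. For $y_1,\dots,y_p\in\C^b$, consider the linear map
\[
\mathcal G:\C^m\to\C^{r\times p},\qquad \xi\mapsto(\xi^\top K_jy_k)_{j\in[r],\,k\in[p]},
\]
and choose the $y_k$ to maximize its rank. We claim that every $\xi\in\ker\mathcal G$ satisfies $\xi^\top M=0$. This gives $\rank M\le\rank\mathcal G\le rp$.

Otherwise there are $\xi_0\in\ker\mathcal G$ and $y_0\in\C^b$ for which $c=(\xi_0^\top K_jy_0)_{j\in[r]}$ is nonzero. Vary $y_i$ in the direction $y_0$. By Lemma~\ref{lem:max}, $ce_i^\top\in\range\mathcal G$. So there are $\xi_1,\dots,\xi_p$ with $\xi_i^\top K_jy_k=c_j\delta_{ik}$ for $i,k\in[p]$. The $(p+1)\times(p+1)$ matrices
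\[
K_j'=(\xi_i^\top K_jy_k)_{0\le i,k\le p}=\begin{bmatrix}c_j&0\\ *&c_jI_p\end{bmatrix}
\]
are lower triangular. Hence $\sum_jK_j'\otimes\overline{K_j'}$ is lower triangular, with every diagonal entry equal to $\|c\|_2^2>0$. By \eqref{eq:osr}, $\osr(\rho)\ge(p+1)^2$, which contradicts the choice of $p$. This proves \eqref{eq:ineq} for one reduced state, and the other follows by symmetry. The bound on $\chi_B$ follows from \eqref{eq:chi}.

\paragraph*{Sharpness}
Let $p=\lfloor\sqrt D\rfloor$, $u=\lceil\log_dr\rceil$ and $u'=\lceil\log_dp\rceil$, so that $n\ge2(u+u')$. The case $rp=1$ is trivial. Otherwise, let $\rho$ be the tensor product of the following three states.
\begin{itemize}
\item On the first $u$ sites, take the uniform mixture of the first $r$ basis strings. Its operator Schmidt rank is at most two at each cut, because these strings consist of some prefixes followed by all suffixes, and at most one more prefix followed by some suffixes.
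\item On the next $2u'$ sites, take the pure state $p^{-1/2}\sum_{\alpha\le p}e_\alpha\otimes e_\alpha$, shared between two groups of $u'$ sites. It is a sum of $p$ product vectors, so its operator Schmidt rank is at most $p^2$ at each cut.
\item On the remaining sites, take a basis state.
\end{itemize}
Then $\rho\in\XM(r,D)$, and its reduced state on the first $u+u'$ sites has rank $rp$. This proves (i) for $B>u+u'$, and the mirror image of $\rho$ proves it for $B\le u+u'$. We also read off $\chi_1(\rho)\le\max\{r,p\}$ from \eqref{eq:chi}.

For (ii), build $\rho$ with parameters $\lfloor r/2\rfloor$ and $\lfloor D/2\rfloor$, and average it with its mirror image. Rank and operator Schmidt rank are subadditive, so the average lies in $\XM(r,D)$. Each of its reduced states has rank at least that of the corresponding reduced state of either component. \qed

\section{Proof of Theorem~\ref{thm:param}}
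\label{app:param}

The main step concerns a single cut.

\begin{lemma}
\label{lem:core}
Let $K_1,\dots,K_r\in\C^{m\times b}$, with $M$ and $\Phi$ as in \eqref{eq:phi}. Let $s$ be a positive integer with $\rank\Phi\le s^2$ and $r\le s^2$, and put $q=3s$. Then there are $Y\in\C^{b\times q}$ and $\theta$ as in Definition~\ref{def:core} such that
\[
M=M(I_r\otimes Y)\,T(\theta).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: relations from the rank of $\Phi$.} Choose $Y'\in\C^{b\times s}$ to maximize the rank of the linear map
\[
\Phi_{Y'}:\C^{s\times b}\to\C^{m\times m},\qquad W\mapsto\Phi(Y'W).
\]
Let $\mathcal Z\subset\C^b$ be the span of the vectors $W^\dagger e_i$ with $W\in\ker\Phi_{Y'}$ and $i\in[s]$. Let $\Pi$ be the orthogonal projector onto $\mathcal Z$. Each of the $s$ rows of a kernel element is the adjoint of a vector in $\mathcal Z$. Thus $s\dim\mathcal Z\ge\dim\ker\Phi_{Y'}\ge sb-s^2$, and
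\begin{equation}
\label{eq:codim}
\dim\mathcal Z^\perp\le s.
\end{equation}
Apply Lemma~\ref{lem:max} in the direction $ye_i^\top$, for any $y\in\C^b$. It gives $\Phi(y(W^\dagger e_i)^\dagger)\in\range\Phi_{Y'}$ for every $W\in\ker\Phi_{Y'}$. Taking linear combinations, $\Phi(X)\in\range\Phi_{Y'}$ whenever $X=X\Pi$. In other words, for each $X=X\Pi$ there is $W'\in\C^{s\times b}$ with
\begin{equation}
\label{eq:relation}
M(I_r\otimes X)M^\dagger=M(I_r\otimes Y'W')M^\dagger .
\end{equation}

\textbf{Step 2: a few relations suffice.} Let $U_1,\dots,U_r$ be endomorphisms of $\mathcal Z$, extended by zero on $\mathcal Z^\perp$, and let $\xi_0,\dots,\xi_b\in\C^m$. Consider the matrix
\[
G_0=\big[(I_r\otimes U_\tau)M^\dagger\xi_k\big]_{\tau,k}\in\C^{rb\times r(b+1)},
\]
which is polynomial in these variables. We choose them so that
\begin{itemize}
\item[(a)] the rank of $G_0$ is maximal, and
\item[(b)] for every nonzero $\omega\in\C^r$, the kernel of $\sum_\tau\omega_\tau U_\tau$ within $\mathcal Z$ has dimension less than $s$.
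\end{itemize}
Condition (a) holds outside a proper algebraic subset. So does (b). It is automatic if $z=\dim\mathcal Z$ is less than $s$. Otherwise, the $z\times z$ matrices of nullity at least $s$ form a variety of codimension $s^2$. The pairs $([\omega],(U_\tau)_\tau)$ that violate (b), with $[\omega]$ in projective space, then form a variety of dimension $(r-1)+rz^2-s^2<rz^2$. Its projection to the tuples $(U_\tau)_\tau$ lies in a proper algebraic subset. Hence (a) and (b) can be met together.

Since $G_0$ has more columns than rows, it has a nonzero null vector $w=(w_{\tau k})$. Fix $k_0$ with $(w_{\tau k_0})_\tau\ne0$, and put $U=\sum_\tau w_{\tau k_0}U_\tau$. If we vary $\xi_{k_0}$ in an arbitrary direction $\xi$, the derivative of $G_0$ maps $w$ to $(I_r\otimes U)M^\dagger\xi$. Lemma~\ref{lem:max} therefore gives
\begin{equation}
\label{eq:span}
\range\big((I_r\otimes U)M^\dagger\big)\subset\range G_0 .
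\end{equation}
Now define
\[
P=U^+U,\qquad X_\tau=U^+U_\tau,\qquad g_k=M^\dagger\xi_k .
\]
The matrix $P$ is the orthogonal projector onto $(\ker U)^\perp$, and $\rank(I-P)\le2s$ by \eqref{eq:codim} and (b). The matrix $G$ of Definition~\ref{def:core} equals $(I_r\otimes U^+)G_0$. Multiplying \eqref{eq:span} by $I_r\otimes U^+$ shows that $\range((I_r\otimes P)M^\dagger)\subset\range G$. Also $(I_r\otimes P)G=G$, because $PU^+=U^+$. Since $GG^+$ is the orthogonal projector onto $\range G$, we obtain
\begin{equation}
\label{eq:proj}
M(I_r\otimes P)=M(I_r\otimes P)GG^+=MGG^+ .
\end{equation}

\textbf{Step 3: assembling the core.} Each $X_\tau$ satisfies $X_\tau=X_\tau\Pi$, so \eqref{eq:relation} provides a matrix $W_\tau'$. Write $I-P=Y''R'$ with $Y''\in\C^{b\times2s}$ and $R'\in\C^{2s\times b}$, and set
\[
Y=[Y'\ \ Y''],\qquad W_\tau=\begin{bmatrix}W_\tau'\\0\end{bmatrix},\qquad R=\begin{bmatrix}0\\R'\end{bmatrix}.
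\]
Applying \eqref{eq:relation} to $\xi_k$ gives $M(I_r\otimes X_\tau)g_k=M(I_r\otimes Y)(I_r\otimes W_\tau)g_k$. That is, $MG=M(I_r\otimes Y)H$. Using \eqref{eq:proj} and $I-P=YR$, we conclude that
\[
M=MGG^++M\big(I_r\otimes(I-P)\big)=M(I_r\otimes Y)\big(HG^++I_r\otimes R\big).\qedhere
\]
\end{proof}

\paragraph*{From one cut to the chain}
Let $s=\lceil\sqrt D\rceil$. For $0\le\ell\le n$, let $K_j^{(\ell)}\in\C^{d^\ell\times d^{n-\ell}}$ be the $j$-th column of $F$ unfolded at the cut after site $\ell$. We construct matrices $Y_\ell\in\C^{d^{n-\ell}\times q}$ for $\ell=n,n-1,\dots,0$, and write
\[
M_\ell=\big[K_1^{(\ell)}Y_\ell\ \cdots\ K_r^{(\ell)}Y_\ell\big]\in\C^{d^\ell\times rq}.
\]
Start with $Y_n=e_1^\top\in\C^{1\times q}$. The $j$-th column of $F$ is then $M_n(e_j\otimes e_1)$.

Given $Y_\ell$, put $K_j=K_j^{(\ell-1)}(I_d\otimes Y_\ell)\in\C^{d^{\ell-1}\times b}$, and define $M$ and $\Phi$ by \eqref{eq:phi}. By \eqref{eq:osr}, $\rank\Phi\le D$; for $\ell=1$ the rank is at most one. For a prefix $x\in[d]^{\ell-1}$ and $i\in[d]$, the definition of the unfoldings gives
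\[
M_\ell(xi,:)=M(x,:)\,(I_r\otimes e_i\otimes I_q).
\]
Take $Y$ and $\theta_\ell$ from Lemma~\ref{lem:core}, and set $Y_{\ell-1}=(I_d\otimes Y_\ell)Y$. Then $M(I_r\otimes Y)=M_{\ell-1}$, so $M=M_{\ell-1}T(\theta_\ell)$ and
\[
M_\ell(xi,:)=M_{\ell-1}(x,:)\,T^i(\theta_\ell).
\]
Iterating this identity proves \eqref{eq:param} with $v^\top=M_0$.

Each $\theta_\ell$ has $(b+1)rb+rb^2+(r+1)qb$ entries, and $v$ has $rq$. Since $b\ge6$ and $q\le b/2$, the total is at most $\frac{13}{4}nrb^2$. Finally $s^2\le2D$, so $b^2\le18d^2D$ and the total is at most $60\,nd^2rD$. \qed

\section{Proof of Theorem~\ref{thm:dim}}
\label{app:dim}

The pseudoinverse is a semialgebraic function, and semialgebraic maps do not increase dimension. The upper bound thus follows from Theorem~\ref{thm:param} when $r\le D$, and from the $2nd^2D^2$ real parameters of the MPO cores when $r>D$. For the lower bound we embed an unstructured class.

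\begin{lemma}
\label{lem:embed}
Under the assumptions of Theorem~\ref{thm:dim}, there are an integer $r'\ge\min\{r,D\}/(18d)$ and a subspace $\mathcal W\subset\C^{d^n}$ with
\[
\dim\mathcal W\ge\max\Big\{2r',\ \frac{nD}{36\,d\log_dD}\Big\},
\]
such that every state of rank at most $r'$ supported on $\mathcal W$ lies in $\XM(r,D)$.
\end{lemma}

\begin{proof}
Let $k\ge1$ be the largest integer with $9d^k\le D$. Put $w=d^k$ and $r'=\min\{r,w-1\}$. Form $\lfloor n/k\rfloor\ge2$ disjoint blocks of $k$ consecutive sites. Let $\mathcal W$ be spanned by the basis strings other than $1\cdots1$ that agree with $1\cdots1$ outside a single block. Then $\dim\mathcal W=\lfloor n/k\rfloor(w-1)$. The stated inequalities follow from $w-1\ge D/(18d)$ and $\lfloor n/k\rfloor\ge n/(2\log_dD)$.

Fix a cut and a state of rank at most $r'$ on $\mathcal W$. The cut divides at most one block, into parts of dimensions $w_1$ and $w_2$ with $w_1w_2=w$. The matrices in \eqref{eq:phi} have the form
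\[
K_j=x_je_R^\top+e_Ly_j^\top+C_j,\qquad j\in[r'].
\]
Here $e_L$ and $e_R$ are the strings $1\cdots1$ on the two sides. The $C_j$ are supported on a common $w_1\times w_2$ submatrix, and they vanish if no block is divided. Expand $\sum_jK_j\otimes\overline{K_j}$ into nine sums.
\begin{itemize}
\item The sums pairing $x$ with $x$, or $y$ with $y$, have rank at most one.
\item The two sums pairing $x$ with $y$ have rank at most $r'$.
\item The sum pairing $C$ with $C$ has rank at most $\min\{w_1,w_2\}^2\le w$.
\item Each of the two sums pairing $x$ with $C$ has at most $w_2$ nonzero columns, and consists of $r'$ terms of rank at most $w_1$. Its rank is at most $\min\{w_2,r'w_1\}\le\sqrt{r'w}$. The two sums pairing $y$ with $C$ are symmetric to these.
\end{itemize}
Each sum has rank at most $w$, so the operator Schmidt rank is at most $9w\le D$.
\end{proof}

With $m=\dim\mathcal W\ge2r'$, the states of rank $r'$ on $\mathcal W$ form a manifold of dimension $2mr'-r'^2-1\ge mr'$. This gives the lower bound. \qed

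\section{Proof of Theorem~\ref{thm:pepo}}
\label{app:pepo}

Let $k\ge1$ be the largest integer with $4d^k\le D$. Place $\lfloor n_1/4\rfloor\lfloor n_2/(k+4)\rfloor$ disjoint patches of size $4\times(k+4)$ in the lattice. In each patch, number the rows $1,\dots,4$ and the columns $-1,0,\dots,k+2$. Call the $4k$ sites in columns $1,\dots,k$ the data sites. Let $\mathcal V$ be spanned by the basis strings other than $1\cdots1$ that agree with $1\cdots1$ outside the data sites of a single patch. Since $d^k>D/(4d)$,
\[
\dim\mathcal V=\Big\lfloor\frac{n_1}{4}\Big\rfloor\Big\lfloor\frac{n_2}{k+4}\Big\rfloor(d^{4k}-1)\gtrsim\frac{nD^4}{d^4\log_dD}.
\]
Write $f\in\mathcal V$ as a sum of components $f_\pi$, one for each patch $\pi$. We give two PEPS representations of $f$.

\paragraph*{The first network}
In each patch, call $(2,0)$ the hub. It is joined to the first data site of each row by the four edge-disjoint paths
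\begin{gather*}
(2,0),(1,0),(1,1);\qquad (2,0),(2,1);\qquad (2,0),(3,0),(3,1);\\
(2,0),(2,-1),(3,-1),(4,-1),(4,0),(4,1).
\end{gather*}
For each data site, run a wire with labels in $[d]$ from the hub along the path for its row, and then along that row to the site. Wires pass through intermediate sites unchanged. A data site outputs the label of its own wire as its physical index, and all other sites output $1$.

The hub tensor also depends on a control bit. When the bit is $0$, the hub sets all its wires to $1$. When the bit is $1$, it weights each labelling of its wires by the corresponding amplitude of $f_\pi$. To activate exactly one hub, run a binary counter along a Hamiltonian path of the lattice. The counter starts at $0$, increases by the control bit at each hub, is unchanged elsewhere, and must end at $1$.

This network contracts to $\sum_\pi f_\pi=f$. An edge $e$ that carries $u_e$ wires has bond dimension at most $2d^{u_e}$. We have $u_e=k$ on the four paths, and $u_e=k-c$ on the edges between columns $c$ and $c+1$ for $0\le c\le k$. All other edges have $u_e=0$.

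\paragraph*{The second network}
Reflect the wiring within each patch, so that the hub is $(2,k+1)$, and choose the hub tensors to represent the same vector $f$. The edges between columns $c$ and $c+1$ now carry $u_e'=c$ wires, for $0\le c\le k$. Every other edge carries wires in at most one of the two networks. Thus $u_e+u_e'\le k$ on every edge. Using the first network for $f$ and the conjugate of the second for $f^\dagger$ gives a PEPO for $ff^\dagger$ of bond dimension at most $4d^k\le D$.

\paragraph*{Consequences}
The pure states on $\mathcal V$ form a manifold of dimension $2\dim\mathcal V-2$, and a PEPO has at most $2nd^2D^4$ real parameters. This proves \eqref{eq:pepodim}.

If $FF^\dagger=ff^\dagger$, then every column of $F$ is a multiple of $f$. An LR-PEPO of bond dimension $\chi$ therefore makes $f$ a PEPS of bond dimension $\chi$. These vectors form a cone in the image of a polynomial map in at most $nd\chi^4$ complex variables. If $nd\chi^4<\dim\mathcal V$, this cone meets $\mathcal V$ in a set of measure zero. So almost every $f$ requires $\chi^4\ge\dim\mathcal V/(nd)$. \qed

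\section{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

Warren's theorem \cite[Theorem~3]{warren} states that $h\ge k$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables take at most $(4e\Delta h/k)^k$ sign patterns in $\{\pm1\}^h$. It yields a covering bound that does not involve the size of the matrices.

\begin{lemma}
\label{lem:warren}
Let $\X$ be a set of states of rank at most $r$. Suppose that there are $J$ matrix-valued polynomials on $\R^k$, of degree at most $\Delta$, such that each state in $\X$ is a positive multiple of a value of one of them. Then $\log N_\epsilon(\X)\lesssim\log J+k\log(2r\Delta/\epsilon)$ for $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
It suffices to bound the number $N\ge2$ of states $\rho_i\in\X$ at pairwise trace-norm distance greater than $\epsilon$. Put $u_i=\rho_i/\|\rho_i\|_F$. Since $\rho_i=u_i/\|u_i\|_1$ and $\|u_i\|_1\ge1$,
\[
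\epsilon<\|\rho_i-\rho_j\|_1\le2\|u_i-u_j\|_1\le2\sqrt{2r}\,\|u_i-u_j\|_F .
\]
So the $u_i$ are unit vectors in a real Euclidean space, with pairwise angles at least $\delta=\epsilon/(2\sqrt{2r})$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $h=k+\lceil2\pi\delta^{-1}\log N\rceil$ linear functionals give the $u_i$ distinct sign patterns in $\{\pm1\}^h$. Composing these functionals with the $J$ polynomials gives $N\le J(4e\Delta h/k)^k$.

Let $x=k^{-1}\log N$. Then $h/k\le2\pi(1+x)/\delta$, and so
\[
x\le k^{-1}\log J+\log(8\pi e\Delta/\delta)+\log(1+x).
\]
The claim follows from $\log(1+x)\le1+x/2$.
\end{proof}

An MPO or PEPO is a polynomial of degree $n$ in its tensors. Lemma~\ref{lem:warren} with $J=1$ thus proves the PEPO bound, and the MPO bound for $r>D$.

For $r\le D$ we use Theorem~\ref{thm:param}. Suppose that the matrix $G$ of a core has rank $\nu$. Let $c_i$ be the $i$-th elementary symmetric function of the eigenvalues of $GG^\dagger$, with $c_0=1$. It is a polynomial of degree $i$ in the entries of $GG^\dagger$, and $c_\nu>0$. Every nonzero eigenvalue $z$ satisfies $\sum_{i\le\nu}c_i(-z)^{\nu-i}=0$. This gives Decell's formula \cite{decell},
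\[
c_\nu G^+=G^\dagger\sum_{i=0}^{\nu-1}c_i\,(-GG^\dagger)^{\nu-1-i}.
\]
Since $G$ and $H$ are quadratic in $\theta$, the matrix $c_\nu T(\theta)$ agrees, on the set where $\rank G=\nu$, with a polynomial of degree at most $4rb+1$ in the real and imaginary parts of $\theta$. There are at most $J=(rb+1)^n$ choices of the $n$ ranks. For each choice, $FF^\dagger$ is a positive multiple of a polynomial of degree $O(nrb)$ in at most $120\,nd^2rD$ real variables. Lemma~\ref{lem:warren} now gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

\paragraph*{Lower bounds}
We use \cite[Theorem~1.1]{nz}. It states that there are universal $c,\epsilon_0>0$ with the following property. For $m\ge2$, $1\le r'\le m$ and $0<\epsilon\le\epsilon_0$, every adaptive $t$-copy protocol that learns all states of rank at most $r'$ on $\C^m$ to trace-norm error $\epsilon$, with probability at least $2/3$, uses at least $c\,mr'\epsilon^{-2}\max\{1,r'/\sqrt t\}$ copies.

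By Lemma~\ref{lem:embed}, a protocol for $\XM(r,D)$ learns all states of rank at most $r'$ on $\mathcal W$. Its output can be mapped into $\mathcal W$ by a channel that fixes the states on $\mathcal W$, and this does not increase the error. Substituting the bounds on $\dim\mathcal W$ and $r'$ proves the lower bound in (i). The same argument with $\mathcal V$ and $r'=1$ proves the lower bound in (iii).

\paragraph*{Reduction to linear functionals}
For the upper bounds we use minimum-distance selection, as in \cite{bo}. Let $\X$ consist of states of rank at most $r$, and let $\mathcal N\subset\X$ be a smallest $(\epsilon/6)$-net. Put
\[
\mathcal O=\{\operatorname{sign}(\sigma-\sigma'):\sigma,\sigma'\in\mathcal N\},
\]
where $\operatorname{sign}(0)=0$. Then $|\mathcal O|\le|\mathcal N|^2$, and each $A\in\mathcal O$ is Hermitian with $\|A\|\le1$ and $\|A\|_F^2\le2r$.

Suppose that we have numbers $\widehat o_A$ with $|\widehat o_A-\langle A,\rho^\star\rangle|\le\epsilon/4$ for all $A\in\mathcal O$. Let $\widehat\rho$ minimize $\max_A|\langle A,\sigma\rangle-\widehat o_A|$ over $\sigma\in\mathcal N$. The net point $\sigma^\star$ nearest to $\rho^\star$ has objective at most $5\epsilon/12$, and hence so does $\widehat\rho$. Taking $A=\operatorname{sign}(\widehat\rho-\sigma^\star)$ gives $\|\widehat\rho-\sigma^\star\|_1\le5\epsilon/6$. Thus $\|\widehat\rho-\rho^\star\|_1\le\epsilon$, and it remains to produce the $\widehat o_A$.

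\paragraph*{The joint measurement}
We use a Gaussian form of the measurement of Pelecanos, Spilecki, Tang and Wright \cite{pstw}; a Gaussian joint measurement also underlies the upper bound in \cite{nz}. We need an exponential moment of the outcome, which we derive here. Replacing $t$ by $\min\{t,r^2\}$ leaves $\kappa$ unchanged, so assume $t\le r^2$ and $\kappa=r/\sqrt t$.

Let $\Pi_\mu$ be the Schur--Weyl projectors on $(\C^{d^n})^{\otimes t}$, and let $h=h(\mu)$ be the number of rows of the partition $\mu$. Let $\gamma_h$ be the standard complex Gaussian measure on matrices $V\in\C^{d^n\times h}$. The operator $\int(VV^\dagger)^{\otimes t}d\gamma_h$ commutes with permutations and with tensor powers of unitaries. It therefore acts as a scalar $z_\mu$ on the range of $\Pi_\mu$. This scalar is positive, because the Schur polynomial of shape $\mu$ is positive on positive semidefinite matrices of rank $h$. Since $\Pi_\mu$ commutes with tensor powers, the operators
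\[
z_\mu^{-1}\,\Pi_\mu(VV^\dagger)^{\otimes t}\,d\gamma_{h(\mu)}(V)
\]
form a POVM with outcomes $(\mu,V)$.

Fix $A\in\mathcal O$ and a real $u$ with $|u|\le1/2$, and put $\Sigma=(I-uA)^{-1}$. The measure $e^{u\langle A,VV^\dagger\rangle}\det(I-uA)^h\,d\gamma_h$ is the law of $\Sigma^{1/2}V$ under $\gamma_h$. Integrating $z_\mu^{-1}\Pi_\mu(VV^\dagger)^{\otimes t}$ against it gives $\Pi_\mu\Sigma^{\otimes t}$. Summing over $\mu$, the outcome of measuring $(\rho^\star)^{\otimes t}$ satisfies
\begin{equation}
\E\Big[e^{u\langle A,VV^\dagger\rangle}\det(I-uA)^h\Big]=\langle\Sigma,\rho^\star\rangle^t .
\end{equation}
For $|x|\le1/2$ we have $\log(1-x)\ge-x-x^2$ and $(1-x)^{-1}\le1+x+2x^2$. With $\zeta(A)=\langle A,VV^\dagger-hI\rangle$, it follows that
\begin{equation}
\label{eq:mgf}
\E\exp\Big(u\big(\zeta(A)-t\langle A,\rho^\star\rangle\big)-2u^2(rh+t)\Big)\le1 .
\end{equation}

The partition $\mu$ is distributed as the RSK shape of $t$ independent letters drawn from the spectrum of $\rho^\star$ \cite{ow}. So $h$ is distributed as the length of their longest strictly decreasing subsequence. For $k\ge4\sqrt t$,
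\[
\Pr(h\ge k)\le\binom tk\frac1{k!}\le\Big(\frac{e^2t}{k^2}\Big)^k\le2^{-k},
\]
and therefore $\E h\le5\sqrt t$.

\paragraph*{Upper bounds in (i) and (iii)}
Measure $Q$ independent batches, and set $\widehat o_A=(Qt)^{-1}\sum_{i\le Q}\zeta_i(A)$. By Markov's inequality, $\sum_ih_i\le30Q\sqrt t$ with probability at least $5/6$. On this event $2\sum_i(rh_i+t)\le62\kappa Qt$.

Put $u=\epsilon/(500\kappa)$. Multiply \eqref{eq:mgf} over the batches, and apply Markov's inequality at $\pm u$ with a union bound over $\mathcal O$. This fails with probability at most $1/6$. So with probability at least $2/3$, for all $A\in\mathcal O$,
\[
|\widehat o_A-\langle A,\rho^\star\rangle|\le62\kappa u+\frac{\log(12|\mathcal O|)}{uQt}.
\]
The right side is at most $\epsilon/4$ once $Qt\ge4000\,\kappa\epsilon^{-2}\log(12|\mathcal O|)$. Rounding $Q$ up costs at most $t\le r^2$ further copies, which is at most $rD$ in (i) and one in (iii). Lemma~\ref{lem:cover} gives both upper bounds.

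\paragraph*{Upper bound in (ii)}
A spherical $3$-design POVM has elements $A_k=(d^n/L)v_kv_k^\dagger$ with unit vectors $v_k$. Let $\eta=(1-a)(1-\lambda)$. Since $\langle A_k,I/d^n\rangle=1/L$, the noisy outcomes have the same law as ideal outcomes on $\rho'=\eta\rho^\star+(1-\eta)I/d^n$. For a $3$-design, the quantity $(d^n+1)v_k^\dagger Av_k-\trace(A)$ has mean $\langle A,\rho'\rangle$ and variance at most $3\|A\|_F^2$ \cite{hkp}. Subtracting $(1-\eta)\trace(A)/d^n$ and dividing by $\eta$ gives an unbiased estimate of $\langle A,\rho^\star\rangle$ with variance at most $6r/\eta^2$. The median of means then yields all the $\widehat o_A$, with probability at least $2/3$, from $O(r\eta^{-2}\epsilon^{-2}\log(2|\mathcal O|))$ copies. Lemma~\ref{lem:cover} finishes the proof. \qed

\end{document}
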